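# THE CRITICAL BANDWIDTH FOR MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A likelihood can be averaged over a ball of radius $h_n$ in the parameter space before it is maximized over a compact set. We determine how small $h_n$ may be. The models are identifiable and i.i.d., with $d$ parameters and nonsingular information, and the score has $r\ge2$ moments in the sense that $p_\theta^{1/r}$ is continuously differentiable in $L^r$. Among bandwidths $h_n=O(n^{-1/2})$, the estimator is efficient in every such model if and only if a capacity condition holds. The critical bandwidth is $n^{-(d-2)/(2d-2r)}$ for $r<d$, is $n^{-1/2}$ for $r=d=2$, is stretched exponential for $r=d\ge3$, and is zero for $r>d$. Below it, root-$n$ consistency fails in a smooth location family, and we find the worst-case rate when $h_n$ is at least a power of $n$. Under a Kullback–Leibler expansion, the same results hold for smoothing the log likelihood. In that case, if $d\ge2$ and $r=2$, the only vanishing bandwidths that always give efficiency are those of exact order $n^{-1/2}$.

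*Key words and phrases:* Asymptotic efficiency, bandwidth, capacity, local asymptotic normality, maximum smoothed likelihood estimation.

## 1. Introduction

Two answers have been given to the question of how much a likelihood should be smoothed before it is maximized. Daniels (1960), working with a scalar parameter, used a kernel of width smaller in order than $n^{-1/2}$. Ionides (2005) smoothed on the scale $n^{-1/2}$ itself. He proved efficiency under local asymptotic normality (LAN) for smoothers acting on finitely many values of the log likelihood, and remarked that this is more smoothing than earlier authors had proposed. We ask whether the extra smoothing is needed and, when it is not, how little will do.

The two ends of the range are understood. Averaging the likelihood on the scale $n^{-1/2}$ gives an estimator of the maximum probability type of Weiss and Wolfowitz (1967). It is essentially a Bayes estimator, and its efficiency needs only the conditions of the Bernstein–von Mises theorem (van der Vaart (1998, Chapter 10)). With no smoothing, Ibragimov and Has'minskii (1981, Chapter III) prove efficiency of the maximum likelihood estimator (MLE) under a condition on likelihood increments that corresponds to more than $d$ moments of the score. That narrow peaks can defeat the MLE has long been known (Bahadur (1958), Le Cam (1990)). Recent work addresses other questions. Gupta, Lee, Price and Valiant (2022) add noise to the observations to obtain finite sample bounds. Katsevich and Rigollet (2024) study Gaussian variational inference, which averages a smooth log posterior on the scale of its own spread. We have not found a necessary and sufficient condition on the bandwidth in the literature.

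We give such a condition for i.i.d. models whose score has $r\ge2$ moments. It depends on $r$ and $d$ through the capacity of a ball, and is written out in Table 1. With finite Fisher information alone, Daniels' small bandwidths are always safe when $d=1$. When $d\ge2$, every bandwidth $o(n^{-1/2})$ fails in some location family with a positive, bounded, infinitely differentiable density. For the bandwidth $n^{-a}$ with $a>1/2$, the worst-case error is then of order $(n^{-1}\log\log n)^{1/2}$ if $d=2$, and $(n^{-1}\log n)^{1/2}$ if $d\ge3$. The failures we construct occur along a subsequence of sample sizes.

Section 2 defines the estimators and the capacity condition. Section 3 proves efficiency above the critical bandwidth and bounds the error below it. Section 4 constructs a location family showing that both results are sharp. Section 5 gives two further restrictions that apply when the log likelihood is smoothed. Section 6 is a discussion.

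## 2. Smoothed Likelihoods and Regular Models

Let $X_1,\dots,X_n$ be independent with density $p_\theta$ relative to a $\sigma$-finite measure $\mu$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. We assume that $p_\theta(x)$ is jointly measurable and that distinct parameters give distinct laws. Fix a compact set $\Theta_0\subset\Theta$ with the true value $\theta_0$ in its interior. Write $L_n$ for the likelihood and $\ell_n=\log L_n$.

The kernel $k$ is a fixed, bounded probability density on $\mathbb R^d$ which is a nonincreasing function of $|u|$ and vanishes for $|u|>1$. Put $k_h(u)=h^{-d}k(u/h)$. The closed ball with center $x$ and radius $s$ is $B(x,s)$.

**Definition 1.** A *maximum smoothed likelihood estimator* (MSLE) with bandwidth $h>0$ is a maximizer of $L_n*k_h$ over $\Theta_0$. A *log-MSLE* is a maximizer of $\ell_n*k_h$ over $\Theta_0$.

For small $h$, the first function is almost surely continuous on $\Theta_0$. The second is upper semicontinuous with values in $[-\infty,\infty)$. Maximizers therefore exist. Our statements hold for all of them simultaneously, with outer probability where necessary. No preliminary estimator is used.

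**Definition 2.** For $r\ge2$, the model is *$r$-regular* if $\theta\mapsto s_\theta=p_\theta^{1/r}$ is continuously Fréchet differentiable in $L^r(\mu)$, and the score $\dot\ell_\theta=r\dot s_\theta/s_\theta$ has a nonsingular second moment matrix under $P_\theta$ for each $\theta$.

Since $s_\theta\ge0$, its derivative vanishes almost everywhere on $\{s_\theta=0\}$, and we set $\dot\ell_\theta=0$ there. The case $r=2$ is the regular parametric model of Bickel, Klaassen, Ritov and Wellner (1993). By the chain rule, every $r$-regular model is $2$-regular, and $p_\theta$ is continuously differentiable in $L^1(\mu)$ with derivative $p_\theta\dot\ell_\theta$. A location family $f(x-\theta)$ on $\mathbb R^d$ is $r$-regular whenever $f^{1/r}$ belongs to the Sobolev space $W^{1,r}$.

Let $K$ be the Fisher information at $\theta_0$, and let $\Delta_n=n^{-1/2}\sum_i\dot\ell_{\theta_0}(X_i)$. We call $\hat\theta_n$ *efficient* if
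$$n^{1/2}(\hat\theta_n-\theta_0)=K^{-1}\Delta_n+o_p(1).\tag{1}$$
For the log-MSLE we use one further condition.

**(KL).** As $u\to0$, $\;E_{\theta_0}\log(p_{\theta_0}/p_{\theta_0+u})=\frac12u^TKu+o(|u|^2)$.

To state the condition on the bandwidth, put $\gamma=(d-1)/(r-1)$ and
$$c_r(\rho)=\Big(\int_\rho^2s^{-\gamma}\,ds\Big)^{1-r},\qquad 0\le\rho\le1,$$
with $c_r(\rho)=c_r(1)$ for $\rho>1$. This function is nondecreasing, and $c_r(0)=0$ exactly when $r\le d$. For $\rho\le1$ it is, up to a constant, the $r$-capacity of $B(0,\rho)$ in $B(0,2)$ (Heinonen, Kilpeläinen and Martio (1993, Chapter 2)). For bandwidths $h_n\ge0$, define
$$\rho_n=n^{1/2}h_n,\qquad \Gamma_n=n^{r/2-1}c_r(\rho_n),\qquad a_n=\{\log(e+1/\Gamma_n)\}^{1/2}.$$

**(C).** $\;\liminf_n\Gamma_n>0$.

Table 1. Condition (C) for $r\ge2$ and $h_n=O(n^{-1/2})$.

| Moments of the score | (C) is equivalent to |
|---|---|
| $r>d$ | no restriction |
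| $r=d\ge3$ | $\log(1/h_n)=O(n^{(d-2)/(2d-2)})$ |
| $r=d=2$ | $\liminf n^{1/2}h_n>0$ |
| $r<d$ | $\liminf n^{(d-2)/(2d-2r)}h_n>0$ |

## 3. Asymptotic Properties of the Estimators

**Theorem 1.** *Let the model be $r$-regular, let $h_n\ge0$ satisfy (C), and let $\bar\rho<\infty$. Then the MSLE satisfies (1), uniformly over all bandwidths $h>0$ with $h_n\le h\le\bar\rho n^{-1/2}$. The same holds for the log-MSLE if (KL) holds or $r>d$.*

The uniformity allows the bandwidth to be chosen from the data within this range.

**Theorem 2.** *Let the model be $r$-regular and let $0<h_n=O(n^{-1/2})$. Then the MSLE with bandwidth $h_n$ satisfies $n^{1/2}(\hat\theta_n-\theta_0)=O_p(a_n)$. The same holds for the log-MSLE if (KL) holds or $r>d$.*

The following heuristic explains $\Gamma_n$. One observation can put a spike on the likelihood, and the spike survives smoothing if its radius is $\rho_n$ in local coordinates. The least possible integral of the $r$th power of its gradient is of order $c_r(\rho_n)$. Returning to the original coordinates multiplies this by $n^{r/2}$, and only one observation in $n$ need be involved. Thus $\Gamma_n$ is what such spikes contribute to the $r$th moment of the score. The proofs separate these rare large scores from the rest.

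Let $\Theta_1\subset\Theta$ be a compact neighborhood of $\Theta_0$. Put $U_n=n^{1/2}(\Theta_1-\theta_0)$ and $T_n=n^{1/2}(\Theta_0-\theta_0)$. For $t\in U_n$ and $\theta=\theta_0+tn^{-1/2}$, define
$$Z_n(t)=\frac{L_n(\theta)}{L_n(\theta_0)},\qquad \lambda_n=\log Z_n,\qquad Q_n(t)=t^T\Delta_n-\tfrac12t^TKt.$$
Set $Z_n=0$ outside $U_n$. Split the score as
$$n^{-1/2}\sum_i\dot\ell_\theta(X_i)=S_n'(t)+S_n''(t),$$
where $S_n''$ contains the terms with $|\dot\ell_\theta(X_i)|>n^{1/2}$.

The map $\theta\mapsto L_n(\theta)$ is continuously differentiable in $L^1(\mu^n)$. Take a jointly measurable version of its derivative, and integrate by parts against a countable dense family of test functions. This shows that, almost surely, $Z_n$ is locally in $W^{1,1}$ on the interior of $U_n$, with
$$\nabla Z_n=Z_n(S_n'+S_n'').\tag{2}$$
We write $E_t$ and $P_t$ for expectation and probability at $\theta_0+tn^{-1/2}$.

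**Lemma 1.** *In an $r$-regular model there is $c>0$ such that*
$$\int_{U_n}e^{c|t|^2}Z_n(1+|S_n'|^{2d})\,dt=O_p(1),\qquad \int_{U_n}e^{c|t|^2}Z_n|S_n''|^r\,dt=o_p(n^{1-r/2}).$$

**Proof of Lemma 1.** We first show that
$$\varepsilon_n=\sup_{\theta\in\Theta_1}E_\theta\big[|\dot\ell_\theta|^r1\{|\dot\ell_\theta|>n^{1/2}\}\big]\to0.$$
By compactness it suffices to consider $\theta_n\to\theta$ and, after passing to a subsequence, to assume that $s_{\theta_n}$ and $\dot s_{\theta_n}$ converge almost everywhere. Then $|\dot s_{\theta_n}|^r1\{r|\dot s_{\theta_n}|>n^{1/2}s_{\theta_n}\}\to0$ almost everywhere, because $\dot s_\theta=0$ where $s_\theta=0$. These functions are dominated by $|\dot s_{\theta_n}|^r$, which converges in $L^1$, so their integrals tend to zero.

Next we construct a test, in the manner of Le Cam (see van der Vaart (1998, Lemma 10.3)). There is a bounded, vector-valued statistic $Y$ with
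$$|E_\theta Y-E_{\theta_0}Y|\ge c'|\theta-\theta_0|,\qquad\theta\in\Theta_1,$$
for some $c'>0$. Near $\theta_0$, the score $\dot\ell_{\theta_0}$ truncated at a high level has this property, since its mean has a nonsingular derivative at $\theta_0$. On the rest of $\Theta_1$, identifiability, continuity and compactness supply finitely many indicators to append to it.

Center $Y$ under $\theta_0$, and let
$$\mathcal A=\Big\{\Big|\sum_{i\ge1}Y(X_i)\Big|\le Mn^{1/2}\Big\},\qquad \mathcal A'=\Big\{\Big|\sum_{i\ge2}Y(X_i)\Big|\le(M+\|Y\|_\infty)n^{1/2}\Big\}.$$
Then $\mathcal A\subset\mathcal A'$ and $P_0(\mathcal A^c)\le C/M^2$. Hoeffding's inequality gives $P_t(\mathcal A')\le C_Me^{-4c|t|^2}$ for $t\in U_n$ and $n\ge2$, with $c>0$ independent of $M$.

Under $P_t$, the summands of $S_n'(t)$ are bounded by one, and the sum of their second moments is bounded. Also $|E_tS_n'|=|E_tS_n''|\le E_\theta|\dot\ell_\theta|^2$. By Bernstein's inequality, each moment of $S_n'(t)$ is bounded uniformly in $n$ and $t$. The Cauchy–Schwarz inequality gives
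$$E_t\big[1_{\mathcal A}(1+|S_n'(t)|^{2d})\big]\le C_Me^{-2c|t|^2}.\tag{3}$$

Write $S_n''(t)=\sum_i\xi_i$, and let $N$ count the nonzero $\xi_i$. Then $|S_n''|^r\le N^{r-1}\sum_i|\xi_i|^r$. The number $N'$ of nonzero terms with $i\ge2$ is binomial with mean at most $E_\theta|\dot\ell_\theta|^2$, so its moments are bounded. By symmetry and independence,
$$E_t\big[1_{\mathcal A}|S_n''(t)|^r\big]\le nE_t|\xi_1|^r\,E_t\big[(1+N')^{r-1}1_{\mathcal A'}\big]\le C_Mn^{1-r/2}\varepsilon_ne^{-2c|t|^2}.\tag{4}$$
For any $W\ge0$ we have $E_0[Z_n(t)W]\le E_tW$. Multiply (3) and (4) by $e^{c|t|^2}$, integrate over $t$, and apply Markov's inequality on $\mathcal A$. Letting $M\to\infty$ completes the proof. $\square$

The first part of the next lemma is a form of the Bernstein–von Mises theorem.

**Lemma 2.** *In an $r$-regular model, $e_n=\int|Z_n-e^{Q_n}|\,dt=o_p(1)$. Under (KL), also*
$$\int_{|t|\le R}|\lambda_n-Q_n|\,dt=o_p(1)\quad\text{for every }R.\tag{5}$$

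**Proof of Lemma 2.** Differentiability in quadratic mean gives $\lambda_n(t)=Q_n(t)+o_p(1)$ for each fixed $t$ (van der Vaart (1998, Theorem 7.2)). The limit law of $Z_n(t)$ has mean one and $E_0Z_n(t)\le1$, so $Z_n(t)$ is uniformly integrable. Hence
$$E_0\big[1\{|\Delta_n|\le M\}\,|Z_n(t)-e^{Q_n(t)}|\big]\to0.$$
This expectation is at most $1+e^{M|t|}$, so dominated convergence handles any bounded set of $t$. Lemma 1 and the tightness of $\Delta_n$ handle the tails.

Under (KL), $E_0\lambda_n(t)\to-t^TKt/2$, which is the mean of the limit law. The positive part of $\lambda_n(t)$ is uniformly integrable because $E_0e^{\lambda_n(t)}\le1$. The mean of the negative part therefore converges to the mean of its limit, so that part is also uniformly integrable. As $Q_n(t)$ is bounded in $L^2$, we get $E_0|\lambda_n(t)-Q_n(t)|\to0$. For large $n$, the bound $E_0|\lambda_n(t)|\le2-E_0\lambda_n(t)$ is uniform on $|t|\le R$, and (5) follows by dominated convergence. $\square$

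Lemma 3 adapts the potential estimate behind the inequalities of Morrey and Trudinger (Gilbarg and Trudinger (1983, Chapter 7)). The integrals are weighted by $Z$ itself, since these are the integrals that Lemma 1 controls.

**Lemma 3.** *Let $0<\rho\le\delta\le1$ and $B=B(x,\delta)$. Suppose that $Z\in W^{1,1}(B)$ is nonnegative and $|\nabla Z|\le Z(u+v)$, with $u,v\ge0$. Let $m(s)$ be the mean of $Z$ over $B(x,s)$, and put*
$$\eta=\delta^{1/2}\Big(\int_BZu^{2d}\Big)^{1/(2d)}+\Big(\frac1{c_r(\rho)}\int_BZv^r\Big)^{1/r}.$$
*There are positive constants $C$ and $\eta_0$, depending only on $d$, $r$ and $k$, such that $\eta\le\eta_0$ implies*
$$|Z*k_\rho(x)-Z*k_\delta(x)|\le C\eta\{1+m(\delta)\}.$$

**Proof of Lemma 3.** Put $w(y)=\max(\rho,|y-x|)^{1-d}$ and $I=\int_B|\nabla Z|w$. Let $\kappa$ be any bounded probability density on the unit ball. For smooth $Z$,
$$\Big|\frac{\partial}{\partial s}Z*\kappa_s(x)\Big|\le\|\kappa\|_\infty s^{-d-1}\int_{B(x,s)}|y-x|\,|\nabla Z(y)|\,dy.$$
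Integrating in $s$, and approximating a general $Z$ in $W^{1,1}$, gives
$$|Z*\kappa_s(x)-Z*\kappa_\delta(x)|\le\|\kappa\|_\infty I,\qquad\rho\le s\le\delta.\tag{6}$$

Let $m^*=\sup_{\rho\le s\le\delta}m(s)$, which is finite. For $p>0$, the function $w^p1_B$ is a positive mixture of indicators of balls $B(x,s)$ with $\rho\le s\le\delta$. Therefore $\int_BZw^p\le m^*\int_Bw^p$. For the exponents $p_1=2d/(2d-1)$ and $p_2=r/(r-1)$, polar coordinates give
$$\int_Bw^{p_1}\le C\delta^{p_1/2},\qquad \int_Bw^{p_2}\le C\Big(\rho^{1-\gamma}+\int_\rho^1s^{-\gamma}ds\Big)\le Cc_r(\rho)^{-1/(r-1)}.$$
The last step uses $\rho^{1-\gamma}\le2^\gamma\int_\rho^{2\rho}s^{-\gamma}ds$. Hölder's inequality for the measure $Z\,dy$ now yields $I\le C\eta(1+m^*)$.

By (6) with the uniform kernel, $m^*\le m(\delta)+CI$. For small $\eta_0$ the term in $I$ can be absorbed, leaving $I\le C\eta\{1+m(\delta)\}$. Apply (6) again with $\kappa=k$. $\square$

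**Lemma 4.** *In an $r$-regular model, (C) implies*
$$\sup_{x\in T_n}\ \sup_{s\ge\rho_n,\ s>0}|Z_n*k_s(x)-e^{Q_n}*k_s(x)|=o_p(1).$$

**Proof of Lemma 4.** Fix $\delta\in(0,1]$. For $s\ge\delta$ the difference is at most $\|k\|_\infty\delta^{-d}e_n$.

For $\rho_n\le s<\delta$, use Lemma 3 with $\rho=s$, $u=|S_n'|$ and $v=|S_n''|$. This is permitted by (2), since $B(x,1)$ lies in the interior of $U_n$ for all $x\in T_n$ when $n$ is large. By (C), $c_r(s)\ge c_r(\rho_n)\ge c'n^{1-r/2}$ for some $c'>0$ and all large $n$. Lemma 1 then gives
$$\eta\le\delta^{1/2}O_p(1)+o_p(1),$$
uniformly in $x$ and $s$, where the random terms do not depend on $\delta$. Also $m(\delta)\le\sup e^{Q_n}+C\delta^{-d}e_n$. Both the supremum and the Lipschitz constant of $e^{Q_n}$ are $O_p(1)$. Compare each of the two functions at scale $s$ with the same function at scale $\delta$, and let $n\to\infty$ and then $\delta\to0$. $\square$

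**Proof of Theorem 1.** Put $q(t)=t^TKt/2$, $\hat t_n=K^{-1}\Delta_n$ and $Q_n^*=Q_n(\hat t_n)\ge0$. Then
$$e^{Q_n}*k_s(x)=e^{Q_n^*}G_s(x-\hat t_n),\qquad G_s(y)=\int e^{-q(y-su)}k(u)\,du.$$
The function $G_s$ has its unique maximum at zero. To see this, note that $k$ is a mixture of uniform densities on centered balls. For each such density the convolution is even, log-concave (Prékopa (1973)), real analytic, and vanishes at infinity. If it had a nonzero maximizer, it would be constant on a segment and hence on a line, which is impossible.

The function $G_s(y)$ is jointly continuous and vanishes at infinity uniformly in $0\le s\le\bar\rho$. So for each $\epsilon>0$,
$$\inf_{0\le s\le\bar\rho}\Big\{G_s(0)-\sup_{|y|\ge\epsilon}G_s(y)\Big\}>0.$$
Lemma 4 now proves the assertion for the MSLE.

For the log-MSLE, (5) holds under either hypothesis. Indeed, if $r>d$ we may take $\rho_n=0$ in Lemma 4. Letting $s\to0$ at Lebesgue points shows that $Z_n-e^{Q_n}$ tends to zero in essential supremum on compact sets, which implies (5).

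We have $Q_n*k_s=Q_n-\nu s^2$, where $\nu=\int qk$. Average $\lambda_n*k_s$ over $B(\hat t_n,\delta)$, apply (5), and let $\delta\to0$. This gives
$$\max_{T_n}\lambda_n*k_s\ge Q_n^*-\nu s^2-o_p(1),\quad\text{uniformly in }0<s\le\bar\rho.\tag{7}$$
Jensen's inequality gives $\lambda_n*k_s\le\log(Z_n*k_s)$. By Lemma 4 and (7), every maximizer $x$ at an allowed scale $s$ therefore satisfies
$$G_s(x-\hat t_n)\ge e^{-\nu s^2}-o_p(1).\tag{8}$$
In particular, the maximizers are uniformly $O_p(1)$.

Fix $\epsilon>0$. Since $G_s\le e^{-q}+Cs$, there is $\delta>0$ such that (8) puts all maximizers with $s\le\delta$ within $\epsilon$ of $\hat t_n$, with probability tending to one. For $\delta\le s\le\bar\rho$, (5) shows that $\lambda_n*k_s-(Q_n-\nu s^2)$ tends to zero in probability, uniformly in $s$ and on compact sets. These maximizers also lie within $\epsilon$ of $\hat t_n$, with probability tending to one. $\square$

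**Proof of Theorem 2.** Choose $\bar\rho\ge1$ with $\rho_n\le\bar\rho$, and take $M\ge4\bar\rho$ with $cM^2\ge2$, where $c$ is from Lemma 1. If $x\in T_n$ and $|x|\ge Ma_n$, then $|t|^2\ge M^2a_n^2/2$ on $B(x,\bar\rho)$. Since $a_n\ge1$ and $e^{-a_n^2}\le\Gamma_n$, Lemma 1 gives, uniformly in such $x$,
$$\int_{B(x,\bar\rho)}Z_n(1+|S_n'|^{2d})\le e^{-cM^2/2}O_p(1),\qquad \frac1{c_r(\rho_n)}\int_{B(x,\bar\rho)}Z_n|S_n''|^r=o_p(1).$$
Use Lemma 3 with $\delta=1$ if $\rho_n\le1$, and the first bound alone otherwise. It follows that
$$\sup\{Z_n*k_{\rho_n}(x):x\in T_n,\ |x|\ge Ma_n\}\to0$$
in probability, as $n\to\infty$ and then $M\to\infty$.

By Lemma 2, the mean of $Z_n*k_{\rho_n}$ over the unit ball is bounded away from zero in probability. This proves the result for the MSLE. For the log-MSLE, use Jensen's inequality and (7), whose proof required only (5). $\square$

## 4. An Example: A Normal Density with Narrow Spikes

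Put $\bar a_n=\min\{a_n,(\log n)^{1/2}\}$, where $a_n=\infty$ if $\Gamma_n=0$.

**Theorem 3.** *Let $r\ge2$, suppose that $h_n\ge0$ violates (C), and let $\omega_n\to\infty$. There is a positive, bounded, infinitely differentiable density $f$ on $\mathbb R^d$, and a subsequence of sample sizes, with the following properties.*

*(a) The family $f(x-\theta)$ is $r$-regular and satisfies (KL) at every $\theta_0$.*

*(b) Let $\hat\theta_n$ maximize over $\Theta_0$ any function whose value at each $\theta$ lies between the minimum and the maximum of $L_n$ on $B(\theta,h_n)$. At every interior point $\theta_0$ of $\Theta_0$, along the subsequence,*
$$n^{1/2}|\hat\theta_n-\theta_0|\to\infty\quad\text{and}\quad \omega_n\bar a_n^{-1}n^{1/2}|\hat\theta_n-\theta_0|\to\infty\quad\text{in probability.}$$

Part (b) covers the MSLE, the log-MSLE and the MLE. If $h_n\ge n^{-A}$ for some $A$, then $\bar a_n$ and $a_n$ have the same order. For such bandwidths violating (C), the rate in Theorem 2 cannot be improved by any factor tending to infinity.

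**Lemma 5.** *For $0<\rho\le1/8$ there is a smooth function $\psi_\rho:\mathbb R^d\to[0,1]$, equal to one on $B(0,\rho)$ and supported in $B(0,1)$, with*
$$\int|\nabla\psi_\rho|^r\le Cc_r(\rho),\qquad \|\psi_\rho\|_1+\|\psi_\rho\|_r\le Cc_r(\rho)^{1/r}.$$

**Proof of Lemma 5.** Let $J=\int_{2\rho}^{1/2}s^{-\gamma}ds$, which is at least a constant times $\int_\rho^2s^{-\gamma}ds$. Consider the function equal to $J^{-1}\int_{\max(|y|,2\rho)}^{1/2}s^{-\gamma}ds$ for $|y|\le1/2$, and to zero elsewhere. Since $d-1-\gamma r=-\gamma$, the $r$th power of its gradient has integral $CJ^{1-r}$. Mollify at radius $\rho$. The remaining bounds follow from Poincaré's inequality. $\square$

**Proof of Theorem 3.** Failure of (C) forces $2\le r\le d$. Any $h_n$ equal to zero may be replaced by a positive number so small that $\Gamma_n\le1/n$. This leaves $\bar a_n$ unchanged and only strengthens (b).

Restrict $n$ to a subsequence on which $\Gamma_n\to0$. Then $\rho_n\to0$ and $H=\bar a_n^2/(5r)\to\infty$. For large $n$,
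$$c_r(\rho_n)\le\Gamma_n\le2e^{-5rH},\qquad n\ge e^{10H}.\tag{9}$$

*Construction.* Let $\phi$ be the standard normal density. We choose sample sizes $1=n_0<n_1<\cdots$ and smooth functions $V_j\ge0$ with disjoint compact supports. Write
$$g_j=\phi\exp(V_1+\dots+V_j),\qquad f_j=g_j\Big/\int g_j.$$
Suppose that $j-1$ steps have been made, with $1\le\int g_{j-1}\le2$. In step $j$, all limits are as $n\to\infty$ with $j$ fixed.

Let $C_j\ge1$ bound the operator norm of the Hessian of $\log f_{j-1}$. Put
$$R=\{H/(2C_j)\}^{1/2},\qquad \kappa=j/\mathrm{vol}\,B(0,R),$$
and choose $x_j$ with $|x_j|=2H^{1/2}$. For large $n$, the ball $B(x_j,4)$ is disjoint from the earlier balls $B(x_i,4)$, and on it
$$e^{-3H}\le f_{j-1}\le\phi\le e^{-3H/2}.\tag{10}$$

We next choose a finite set $\mathcal Z\subset B(x_j,1)$ of *sites*, at mutual distances at least $3Rn^{-1/2}$, such that
$$\kappa\le n^{1-d/2}\sum_{z\in\mathcal Z}f_{j-1}(z)\le2\kappa.\tag{11}$$
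This is possible for large $n$. The ball has room for at least a constant times $(n^{1/2}/R)^d$ such points. By (9) and (10), using all of them makes the middle expression exceed $\kappa$. Each single point contributes at most $\kappa$, because $d\ge2$. So points can be added one at a time until (11) holds. Since $\kappa\to0$, we have $|\mathcal Z|\le e^{3H}n^{d/2-1}$ for large $n$.

Define
$$V_j(x)=H\sum_{z\in\mathcal Z}\psi_{\rho_n}\{n^{1/2}(x-z)\}.$$
Then $0\le V_j\le H$, and $V_j$ is supported in $B(x_j,2)$. Lemma 5, (9) and (10) give
$$\int|\nabla V_j|^r\le CH^re^{3H}\Gamma_n\to0,$$
$$n\int(g_j-g_{j-1})\le n\int V_j\le CHe^{3H}c_r(\rho_n)^{1/r}\to0.$$

Now consider a sample of size $n$ from $f_{j-1}$. Let $\lambda_n^0$ be the local log likelihood ratio of the family $f_{j-1}(x-\theta)$ at $\theta_0=0$. We use three events.

(E1). $\sup_{|t|\le R+1}|\lambda_n^0(t)|<H/2$.

(E2). Some observation lies within $Rn^{-1/2}$ of a site.

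(E3). No observation lies within $Rn^{-1/2}/j$ of a site.

By Taylor's theorem, the supremum in (E1) is at most $(R+1)O_p(1)+C_j(R+1)^2/2=H\{1/4+o_p(1)\}$. So (E1) has probability tending to one.

On each ball $B(z,Rn^{-1/2})$, the density $f_{j-1}$ is constant up to a factor $1+o(1)$. By (11), for large $n$ and $a\le R$, the expected number of observations within $an^{-1/2}$ of $\mathcal Z$ lies between $\frac12j(a/R)^d$ and $3j(a/R)^d$. Thus (E2) fails with probability at most $e^{-j/2}$, and (E3) fails with probability at most $3j^{1-d}\le3/j$.

Fix $n=n_j>n_{j-1}$ so large that these bounds hold, that (E1) fails with probability at most $1/j$, and that
$$\int|\nabla V_j|^r\le2^{-j},\qquad n_j\int(g_j-g_{j-1})\le2^{-j},\tag{12}$$
$$n_{j-1}e^{-H/2}\int_{B(x_j,3)}(1+|x|^r)\,dx\le2^{-j},\tag{13}$$
$$(R+1)n^{-1/2}\le1/j,\qquad R/j-2\ge j\max(1,\bar a_n/\omega_n).\tag{14}$$
The last requirement can be met because $R$ is a fixed multiple of $\bar a_n$. By (12), $\int g_j\le2$, so the induction continues. Let $g=\lim g_j$ and $f=g/\int g$. Each compact set meets the supports of only finitely many $V_j$, so $f$ is smooth and positive.

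*Proof of (a).* Put $F(x)=\sup_{|u|\le1}f(x+u)$. On $B(x_j,3)$, (10) gives $F\le e^{-H/2}$, with the $H$ of step $j$. Outside these balls, $F(x)\le\sup_{|u|\le1}\phi(x+u)$. So $F$ is bounded, and (13) gives $\int F(1+|x|^r)<\infty$.

The function $\sigma=\nabla\log f$ equals $-x+\sum_j\nabla V_j$. Hence $\int F|\sigma|^r<\infty$ by (12). In particular $f^{1/r}\in W^{1,r}$, and the family is $r$-regular.

Since $\int f\sigma=0$, Fubini's theorem gives, for $|u|\le1$,
$$\int f(x)\log\frac{f(x)}{f(x-u)}\,dx=\int_0^1\!\!\int_0^s u^TD(vu)u\,dv\,ds,$$
where
$$D(u)=\int(f^{1/2}\sigma)(x+u)\;f^{1/2}(x+u)\,\sigma(x)^T\,dx.$$
As $u\to0$, the first factor tends to $f^{1/2}\sigma$ in $L^2$ by continuity of translation. The product of the other two tends to $f^{1/2}\sigma^T$ in $L^2$, being dominated by $F^{1/2}|\sigma|$. Thus $D(u)\to K$, which proves (KL).

*Proof of (b).* By translation, take $\theta_0=0$. Let $n=n_j$. From (12), $n_j\|f-f_{j-1}\|_1\le2^{2-j}$, so probabilities may be computed for a sample from $f_{j-1}$. By (10) and (13), the chance that such a sample meets some $B(x_i,3)$ with $i>j$ is at most $2^{-j}$. With probability tending to one as $j\to\infty$, this does not happen and (E1)–(E3) hold.

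On that event, the local log likelihood ratio of the family $f(x-\theta)$ is
$$\lambda_n(t)=\lambda_n^0(t)+\sum_{i=1}^nV_j(X_i-tn^{-1/2}),\qquad|t|\le R+1.$$
By (E3), the sum vanishes for $|t|\le R/j-1$, so $\lambda_n<H/2$ there. By (E2), there is a point $t^*=n^{1/2}(X_i-z)$ with $|t^*|\le R$. On $B(t^*,\rho_n)$ the sum is at least $H$, so $\lambda_n>H/2$ there.

For large $j$, (14) gives $t^*\in T_n$. The function being maximized is then larger at $t^*$ than anywhere in $B(0,R/j-2)$. The second inequality in (14) finishes the proof. $\square$

## 5. Smoothing the Log Likelihood

Theorem 1 requires (KL) for the log-MSLE when $r\le d$. Some such condition is necessary.

**Proposition 1.** *If $2\le r\le d$, there is an $r$-regular location family in which $\ell_n*k_h\equiv-\infty$ for every $n$ and every $h>0$.*

**Proof of Proposition 1.** Let $\{z_j\}$ be dense in $\mathbb R^d$. Since $c_r(0+)=0$, Lemma 5 gives radii $\delta_j>0$ with $\sum_j\|\psi_{\delta_j}\|_{W^{1,r}}<\infty$. Put
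$$u=\Big\{1-\sum_j\psi_{\delta_j}(\cdot-z_j)\Big\}_+.$$
The sum belongs to $L^r$, so $u$ is not almost everywhere zero. Also $0\le u\le1$ and $\nabla u\in L^r$. The density $f\propto\phi u^r$ therefore has $f^{1/r}\in W^{1,r}$. It vanishes on a dense open set, so $\ell_n=-\infty$ on a dense open set of parameters. $\square$

The MSLE remains efficient in this family for the bandwidths of Theorem 1. The log-MSLE can also be spoiled by too much smoothing.

**Proposition 2.** *Let $0<h_n\to0$ and $\limsup n^{1/2}h_n=\infty$. There is a model, $r$-regular for every $r\ge2$ and satisfying (KL) everywhere, in which the log-MSLE is not $n^{1/2}$-consistent at $\theta_0$.*

**Proof of Proposition 2.** Take $\theta_0=0$. Pass to a subsequence on which $h_n$ strictly decreases and $1\le\rho_n\uparrow\infty$. Choose $a>0$ with $\beta=\int_{u_1>2a}k>0$. Let $\epsilon:\mathbb R\to[0,1]$ be continuous and nondecreasing, equal to zero on $(-\infty,0]$, with $\epsilon(ah_n)=\rho_n^{-1/2}$ on the subsequence. Define
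$$\tau(y)=\operatorname{sign}(y)\Big[2\int_0^yv\{1+\epsilon(v)\}\,dv\Big]^{1/2}.$$
Then $\tau$ is continuously differentiable, $1\le\tau'\le2$, and $\tau(y)\tau'(y)=y+y\epsilon(y)$.

The normal model with mean $(\tau(\theta_1),\theta_2,\dots,\theta_d)$ and identity covariance has the stated regularity. Let $\bar X^{(1)}$ be the first coordinate of the sample mean. For $|\theta_1|\le ah_n$, the symmetry of $k$ gives
$$\frac1n\frac{\partial}{\partial\theta_1}(\ell_n*k_{h_n})(\theta)\le2|\bar X^{(1)}|+|\theta_1|-\beta a\rho_n^{1/2}n^{-1/2}.$$
For each $M$, this is negative throughout $B(0,Mn^{-1/2})$ with probability tending to one. No maximizer can then lie in that ball. $\square$

Theorems 1 and 3 and Proposition 2 give the following characterization.

**Corollary 1.** *Let $r\ge2$ and $0<h_n\to0$.*

*(a) If $h_n=O(n^{-1/2})$, the MSLE is efficient in every $r$-regular model if and only if (C) holds.*

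*(b) The log-MSLE is efficient in every $r$-regular model satisfying (KL) if and only if (C) holds and $h_n=O(n^{-1/2})$.*

*In particular, if $r=2$ and $d\ge2$, the condition in (b) is that $n^{1/2}h_n$ be bounded away from zero and infinity.*

## 6. Discussion

The choices of Daniels (1960) and Ionides (2005) suit different dimensions. With one parameter, finite Fisher information already controls the fine structure of the likelihood. For the densities proportional to $\exp(-|x-\theta|^\alpha)$ with $\alpha>1/2$, every bandwidth $O(n^{-1/2})$ is efficient. The gain over the MLE that Ionides observed by simulation at $\alpha=0.6$ is therefore not a first-order effect. With two or more parameters, finite Fisher information allows spikes at every scale below $n^{-1/2}$, and no smaller bandwidth is safe. Taking $h_n=0$ in Theorem 3 also shows that the condition $r>d$ for the MLE cannot be relaxed to $r=d$ when $d\ge2$, even among smooth location families.

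Intermediate values of $r$ occur in simple models. Consider the location family with density proportional to $|x|^{-\beta}e^{-|x|^2/2}$, where $0<\beta<d-2$. Its likelihood is infinite at every observation, but it is $r$-regular for $2\le r<d-\beta$. Theorem 1 shows that the MSLE with bandwidth $n^{-a}$ is efficient whenever $1/2\le a<(d-2)/(2\beta)$.

The critical bandwidth is a worst-case quantity, and a particular model may tolerate less smoothing. The dimension is fixed throughout. We have not determined whether Theorem 2 is sharp for all bandwidths smaller than every power of $n$, nor treated the MSLE with bandwidths larger in order than $n^{-1/2}$.
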